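# The Optimal Per-Client Budget for Newton-Rate Federated Learning With Any Number of Clients

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The cubic-regularized Newton method finds an approximate local minimum in $O(\epsilon^{-3/2})$ iterations. Its zeroth-order federated version keeps this rate by asking every client for about $d^2$ function values per round, although experiments suggest that far fewer are enough. In this work we determine the smallest budget that preserves the rate, as a function of both the dimension $d$ and the number $n$ of clients. Up to logarithmic factors, it is

$$r^\star=\max\left\{\frac{d^2}{\sqrt n},\ \frac{d^{3/2}}{n^{1/4}}\right\}.$$

In the first part of the paper we attain this budget using only function values, for arbitrarily heterogeneous clients. In the second part, which contains the main result, we prove that smaller budgets slow convergence down polynomially. The lower bound holds for exact function values. It also holds for clients that know exact derivatives, make superpolynomially many local queries and send arbitrary bit strings. It follows that a budget linear in $d$ suffices precisely when $n$ is at least of order $d^2$. In that range we obtain the whole trade-off below $r^\star$, and show that the optimal total cost is $\tilde\Theta(n^{3/4}d^{3/2}\epsilon^{-3/2})$ function values or bits.

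**INDEX TERMS** Communication complexity, estimation, federated learning, lower bounds, zeroth-order optimization.

## I. INTRODUCTION

Curvature information reduces the number of rounds needed to train a model over a federation of clients, but it is expensive. A Hessian has about $d^2$ entries, which a black-box client must measure and which every client must transmit. The design of second-order federated methods therefore depends on how much of this information is really needed at each round.

Maritan, Schenato and Dey [1] study this question for an incremental Hessian estimator built from function values. Their algorithm FedZCR has the iteration complexity of the cubic-regularized Newton method [2], with a guarantee that calls for $\tilde O(d^2)$ search directions per round. Their experiments succeed with $O(d)$ directions. This gap raises three questions: *(i)* What is the smallest budget for which the Newton rate can be guaranteed? *(ii)* Does it decrease when more clients join? *(iii)* Could clients with exact derivatives and ideal compression do better than black-box clients?

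We answer all three. The answer has a simple interpretation. With $r$ values per round, a client can renew its Hessian every $d^2/r$ rounds and its gradient every $d/r$ rounds. Between renewals, its Hessian error grows to $d^2/r$ times the tolerance, and its gradient error to $(d/r)(d^2/r)$ times the tolerance. Independent errors shrink by $\sqrt n$ when averaged, and $r^\star$ is the smallest budget for which both factors are at most $\sqrt n$. Our main theorem shows that no algorithm improves on this count.

### A. PRELIMINARIES AND RELATED WORK

*Second-order federated algorithms:* *(i)* FedZCR [1] queries all clients at the same points, so its budget does not depend on $n$. *(ii)* FedNL [3] and the regularized method of [4] send compressed Hessian corrections and address convex problems. *(iii)* C2EDEN [5] spreads the transmission of each Hessian over $d$ rounds, at the price of a round complexity that grows with $d$.

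*Reuse of Hessians:* Lazy updates [6] reduce the centralized cost to $O(d+\sqrt d\,\epsilon^{-3/2})$ gradients. The factor $\sqrt d$ is improved to $d^{1/3}$ in [7], [8], and [9] proves that this is optimal for gradient queries. With finite differences, these methods use $O(nd^2+nd^{4/3}\epsilon^{-3/2})$ function values in a federation.

*Variance reduction:* Recursive estimators [10] are combined with independent compressors in MARINA [11], which gains a factor $\sqrt n$ for first-order methods. The trust-region methods of [12] need $\tilde O(\sqrt n)$ component Hessians per iteration, or $\tilde O(n^{3/4})$ calls when gradients and Hessians are counted together. Matching bounds for such full-derivative oracles are studied in [13]. Our algorithm adapts [12] by sampling single entries and scheduling the renewals as in [5].

*Lower bounds:* The bounds in [9], [13], [14] count oracle calls. They do not constrain a client that has its exact Hessian and chooses what to say about it. The round bounds of [15] restrict the form of the iterates, while [16] allows arbitrary messages but concerns statistical estimation. We know of no published result that determines the per-round cost of the Newton rate.

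### B. CONTRIBUTION AND ORGANIZATION

We make two contributions.

1) We give a zeroth-order algorithm that attains the Newton rate with budget $\tilde O(r^\star)$. For $n\le d^2$, a variant finds a stationary point with $\tilde O(nd^2+n^{5/6}d^{4/3}\epsilon^{-3/2})$ values in total.
2) We prove that the budget $r^\star$ is necessary, both for exact function values and for arbitrary messages. The dependence on $n$ comes from a Gaussian inequality, which shows that a conversation among $n$ clients reveals about their average only an $O(1/n)$ fraction of its length, up to an additive term.

For $n\ge d^2$ the slowdown caused by a smaller budget is determined up to logarithms. For $n<d^2$ we determine the threshold but not the exact exponent of the slowdown.

Section II presents the estimators, Section III the algorithms and Section IV the lower bounds. Proofs not given in the text are in the appendices.

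## II. INCREMENTAL ESTIMATION WITH INDEPENDENT QUERIES

*Notation:* The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $e_a$ is a canonical basis vector, and $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants that may change from line to line. Mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats.

### A. PROBLEM FORMULATION

Client $i\in[n]$ has oracle access to $f_i:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1n\sum_i f_i$.

**Assumption 1 (Smoothness):** Each $f_i$ has an $L$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$.

A point is *stationary* if $\|\nabla f(x)\|\le\epsilon$, and *second-order optimal* if in addition $\nabla^2f(x)\succeq-\sqrt{L\epsilon}\,I$. The method of [2] needs $O(T)$ iterations, where

$$T=\Delta\sqrt L\,\epsilon^{-3/2}.$$

We assume $T\ge1$ and rescale so that $L=\epsilon=1$ and $\Delta=T$.

**Definition 1 (Budgets):** In each round the server, which has no oracle, broadcasts an arbitrary message. Each client then queries its own function adaptively, and the clients reply simultaneously. At the end the server outputs a point. Shared randomness and arbitrary measurable computations are allowed.

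- With *value budget* $r$, the oracles return exact function values. The server allots at most $nr$ queries per round among the clients, and replies are unrestricted.
- With *bit budget* $B$, the oracles return all derivatives. The server allots at most $nB$ bits of reply per round among the clients.

Budgets are averages, at least $1/n$, so partial participation is included. We denote by $Q$ a cap on the total number of queries of each client. All these limits must hold whatever the oracles answer.

### B. BOUNDS FOR THE ESTIMATORS

Fix $r\ge 1/n$ and let $P=\lceil d^2/r\rceil$, $p=\lceil d/r\rceil$ and $S=\lceil nr\rceil$. Consider iterates $x_0=0,x_1,\dots$ with steps $s_k=x_k-x_{k-1}$.

The server first collects all local gradients and Hessians at $x_0$. During each subsequent block of $P$ iterations it collects, entry by entry and evenly across clients, the local Hessians at the first point of the block. It does the same for gradients, with blocks of length $p$. At iteration $k$ it thus knows the local Hessians at $x_{k'}$ and the local gradients at $x_{k''}$, where

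$$k'=\max\{0,P(\lfloor k/P\rfloor-1)\},\qquad k''=\max\{0,p(\lfloor k/p\rfloor-1)\}.$$

At each iteration $k\ge1$ the server also draws $S$ independent uniform triples $(i,a,b)\in[n]\times[d]^2$ and computes

$$\Theta_k=\frac{d^2}{S}\sum_{(i,a,b)}\left[\nabla^2f_i(x_k)-\nabla^2f_i(x_{k-1})\right]_{ab}\frac{e_ae_b^T+e_be_a^T}{2},$$

$$\vartheta_k=\nabla^2f(x_{k'})s_k+\frac dS\sum_{(i,a,b)}\left[\nabla f_i(x_k)-\nabla f_i(x_{k-1})-\nabla^2f_i(x_{k'})s_k\right]_ae_a.$$

The estimators are

$$H_k=\nabla^2f(x_{k'})+\sum_{k'<j\le k}\Theta_j,\qquad g_k=\nabla f(x_{k''})+\sum_{k''<j\le k}\vartheta_j.\tag{1}$$

Fix a failure probability $\delta\in(0,1)$ and let $\lambda=\log(4ndT/\delta)$.

**Lemma 1 (Tracking error):** Suppose that $\|s_k\|\le1$ and that $x_k$ is chosen before the $k$-th triples are drawn. Let $\varkappa=\lambda d^2/(r\sqrt n)$. With probability at least $1-\delta/2$, for all $k\le200T$,

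$$\|H_k-\nabla^2f(x_k)\|\le C(\sqrt\varkappa+\varkappa),$$

and, if $r\ge\lambda r^\star$, also $\|g_k-\nabla f(x_k)\|\le C\sqrt{\lambda r^\star/r}$.

**Remark 1 (Finite differences and rounding):** With increment $\mu$, a central difference gives a gradient entry within $\mu^2/6$, and a four-point difference gives a Hessian entry within $2\mu$. The formulas in (1) amplify entrywise errors by a factor polynomial in $d$ and $P$, so an inverse-polynomial $\mu$ makes them negligible. We therefore treat entries as exact and charge $O(1)$ values for each.

If the local gradients and Hessians at the origin are bounded by $\mathrm{poly}(ndT)$, each entry can likewise be rounded to $O(\lambda)$ bits. Upper bounds stated in bits assume this condition, which the instances of Section IV satisfy.

## III. APPLICATION TO FEDERATED LEARNING

### A. CONVERGENCE AT THE NEWTON RATE

Lemma 1 requires bounded steps, so we use the trust-region counterpart of cubic regularization, as in [12].

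**Algorithm 1**

1. Collect the local gradients and Hessians at $x_0=0$ in $P$ rounds.
2. For $k=0,1,\dots$, using one round per iteration:
   - Request the entries described in Section II-B and form $g_k,H_k$.
   - Let $s_{k+1}$ minimize $g_k^Ts+\frac12s^TH_ks$ over $\|s\|\le1/4$. Let $\kappa_k\ge0$ be the multiplier, so that $(H_k+\kappa_kI)s_{k+1}=-g_k$.
   - Set $x_{k+1}=x_k+s_{k+1}$, and return it if $\kappa_k\le1/2$.

**Theorem 1 (Sufficient budget):** Let $r=C\lambda r^\star$ with $C$ large enough. Algorithm 1 has value budget $O(r)$. With probability at least $1-\delta$, it returns a second-order optimal point within $150T+\sqrt n+2$ rounds, and no client is asked for more than $O(r+\lambda)$ values in any round.

*Proof:* By Lemma 1 we may assume that both estimation errors are at most $1/50$. The optimality conditions give $H_k+\kappa_kI\succeq0$ and a model value of at most $-\kappa_k/32$. If $\kappa_k>1/2$, then

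$$f(x_{k+1})-f(x_k)\le-\frac1{64}+\frac1{200}+\frac1{1600}+\frac1{384}<-\frac1{150}.$$

This happens at most $150T$ times. If $\kappa_k\le1/2$, then

$$\|\nabla f(x_{k+1})\|\le\frac18+\frac1{50}+\frac1{200}+\frac1{32}<1,\qquad \nabla^2f(x_{k+1})\succeq-\left(\frac12+\frac1{50}+\frac14\right)I.$$

The initialization takes $P\le\sqrt n+1$ rounds. Each round requests $O(S)$ entries, and a Chernoff bound controls the individual loads. ∎

### B. SMALLER BUDGETS

Splitting each round of Algorithm 1 gives a slowdown of $\tilde O(r^\star/r)$ for any $r<r^\star$. When $r\ge d$ one can do better, by inserting $H_k$ into the optimistic method of [8].

**Proposition 1:** For $r\ge d$, an algorithm with value budget $O(r)$ finds a stationary point, with probability at least $1-\delta$, in

$$O\left(\frac{d^2}r+T\Big(1+\frac{\lambda d^2}{r\sqrt n}\Big)^{1/3}\right)$$

rounds. For $r=d$ and $n\le d^2$ it uses $\tilde O(nd^2+n^{5/6}d^{4/3}T)$ values in total.

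## IV. LOWER BOUNDS FOR ARBITRARY ALGORITHMS

### A. THE NECESSARY BUDGET

Throughout this section $\Lambda=\log(ndQT)$, and we assume

$$n\ge2,\qquad d\ge\max\{d_0,\Lambda^4\},\qquad T\ge\Lambda^2(d+\sqrt n),\tag{2}$$

where $d_0$ is a large absolute constant. Thus $n$, $Q$ and $T$ may be exponential in a power of $d$. Since $\Lambda\ge\log d_0$, we may also take $\Lambda$ larger than any given constant.

**Theorem 2 (Necessary budget):** Suppose that an algorithm with bit budget $B$ returns a stationary point within $R$ rounds, with probability at least $2/3$, on every instance satisfying Assumption 1.

- *(Long messages)* If $d\le B\le d^2/(\Lambda^8\sqrt n)$, then
$$R\ge\frac T{\Lambda^3}\left(\frac{d^2}{B\sqrt n}\right)^{1/7}.$$
- *(Short messages)* If $B\le d/\Lambda$, then
$$R\ge\frac T{\Lambda^5}\cdot\frac{\min\{d,\ d^{3/2}n^{-1/4}\}}B.$$

The same bounds hold for algorithms with value budget $r$, with $B=C\Lambda r$.

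**Corollary 1 (Optimal budget):** Under (2), the following hold for both function values and bits, up to factors polynomial in $\Lambda$.

1) The smallest budget that allows $\tilde O(T)$ rounds is $r^\star$.
2) If $n\ge d^2$, the optimal total cost is $n^{3/4}d^{3/2}T$, and the optimal number of rounds with budget $r\le r^\star$ is $Tr^\star/r$.

*Proof:* The upper bounds follow from Theorem 1, Remark 1 and splitting of rounds.

Let $n\ge d^2$. Any algorithm can be run at one bit, or one value, per round. The short-message bound then gives the total cost, and hence the number of rounds for each budget.

Let $n<d^2$ and $B=r^\star/s$ with $s\ge\Lambda^{10}$. We claim that $R\ge Ts^{1/8}/\Lambda^5$. If $B\ge d$, use the long-message bound. If $d/B\ge s^{1/8}$, use the short-message bound. Otherwise $d/\sqrt n\ge s^{7/8}$, and we use the long-message bound with the larger budget $d$. ∎

**Remark 2 (Common search directions):** A method that uses only values of $f$, as FedZCR does, can be executed by two clients. Under Assumption 1 it therefore needs $\tilde\Omega(d^2)$ query points per round to keep the Newton rate, however large $n$ is.

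### B. THE HARD INSTANCE

The instance forces the algorithm to solve a long sequence of linear systems. Their matrix changes periodically, and is divided among the clients into noisy shares. We use random hidden directions as in [14], a chain whose links alternate between two parties as in [15], and a hierarchy of reusable registers with matrix tasks at the bottom as in [9].

The parameters are integers $K,t\ge1$, $J=2^h$ and $D\ge h$, and reals $\rho,M\ge1$, such that

$$m:=\lfloor d/(6K)\rfloor\ge\max\{K,\Lambda^2\},\quad J\ge\Lambda K^2,\quad J\rho^2\ge K^2M\sqrt n,\quad 2^D\le T.\tag{3}$$

Take a complete binary tree of height $D$, whose leaves have level $0$ and are ordered from left to right. The children of a node $\nu$ are $\nu0$ and $\nu1$, with *sides* $0$ and $1$. The root has side $0$. A *phase* is a node of level $h$, together with its $J$ leaves.

The decision vector consists of $z=(z_1,\dots,z_{3K})\in(\mathbb R^m)^{3K}$ and of a register $y_{\ell,e}\in\mathbb R^{d'}$ for each level $\ell$ and side $e$, where $d'=\lfloor d/(4D+4)\rfloor$. Any remaining coordinates are unused. All random draws below are independent.

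*Links and shares:* Split the clients into two groups $G\in\{0,1\}$, of sizes $n_G\ge\lfloor n/2\rfloor$. For each phase draw Haar orthogonal $m\times m$ matrices $O_2,\dots,O_{3K}$, called links. Link $j$ belongs to the group $G=j\bmod2$, and each client $i$ of that group has the share

$$X_{ij}=O_j+M\sqrt{n_G/m}\,(Z_{ij}-\bar Z_j).$$

Here the $Z_{ij}$ are standard Gaussian matrices and $\bar Z_j$ is their average over the group. Define the symmetric matrix $A_i$ by

$$z^TA_iz=10^4K^2\Big[\sum_{j=2}^{3K}\big(\|z_j\|^2+\|z_{j-1}\|^2\big)-\frac{2n}{n_G}\sum_{j\text{ of }G}z_j^TX_{ij}z_{j-1}\Big].$$

The average $A$ of these matrices satisfies $z^TAz=10^4K^2\sum_j\|z_j-O_jz_{j-1}\|^2$.

*Pointers:* Let $\gamma=\mathcal N(0,I_m/m)$ and $\eta=m^{-4}$. For each leaf draw $v_1,\xi_2,\dots,\xi_{3K}\sim\gamma$ and, with the links of its phase, set

$$v_j=\sqrt{1-\eta}\,O_jv_{j-1}+\sqrt\eta\,\xi_j.\tag{4}$$

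Every pointer $v_j$ has law $\gamma$. The *hint* and the *target* of the leaf are

$$b=\frac{(v_1,\dots,v_K,0,\dots,0)}{4\sqrt K},\qquad u=\frac{(0,\dots,0,v_{2K+1},\dots,v_{3K})}{4\sqrt K}.$$

*Keys:* Let $\rho_\ell=2^\ell\rho$ and $\sigma(y)=y/\sqrt{1+\|y\|^2}$. A node $\nu$ of level $\ell$ and side $e$ has a uniformly random unit key $w_\nu\in\mathbb R^{d'}$ and a score $q_\nu=w_\nu^T\sigma(y_{\ell,e}/\rho_\ell)$.

*Cutoffs:* Fix smooth monotone functions $\alpha,\beta,\zeta,\psi:\mathbb R\to[0,1]$ such that:

- $\alpha=1$ below $0.4$ and $\alpha=0$ above $0.5$;
- $\beta=0$ below $0.6$ and $\beta=1$ above $0.8$;
- $\zeta=1$ below $0.2$ and $\zeta'\le-1$ on $[0.3,0.9]$;
- $\psi=0$ below $1/400$ and $\psi=1$ above $1/200$.

Let $\tau(z)=\chi(\|z\|)z/\|z\|$, where $\chi$ is smooth, $0\le\chi'\le1$, $\chi(s)=s$ on $[0,1]$ and $\chi$ is constant on $[2,\infty)$. Then $\tau$ is $1$-Lipschitz and $\|\tau\|\le2$. The first three derivatives of $\sigma$ and $\tau$ are bounded by absolute constants.

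*Objective:* Set $c_1=1000$, $c_2=400+4c_1\max\psi'$ and $U_\ell=(3c_1(\ell+1)+2c_2)\rho_\ell$. For a leaf define

$$F_\nu=c_1\rho\,\zeta(q_\nu)+\alpha(q_\nu)\rho\Big[c_2\big(1-b_\nu^T\tau(z/\rho)\big)+c_1\big(2-\psi(u_\nu^T\tau(z/\rho))(1+q_\nu)\big)\Big],$$

and for a node of level $\ell\ge1$ define

$$\begin{aligned}F_\nu=c_1\rho_\ell\zeta(q_\nu)+\alpha(q_\nu)\Big[&F_{\nu0}+\beta(q_{\nu0})F_{\nu1}+(1-\beta(q_{\nu0}))U_{\ell-1}\\&+c_1\rho_\ell\big(2-\beta(q_{\nu0})\beta(q_{\nu1})(1+q_\nu)\big)\Big].\end{aligned}$$

The coefficient $\theta_\nu$ of $F_\nu$ in $F_{\rm root}$ and the weight $\omega_\nu$ are given by

$$\theta_{\rm root}=1,\qquad\omega_\nu=\theta_\nu\alpha(q_\nu),\qquad\theta_{\nu0}=\omega_\nu,\qquad\theta_{\nu1}=\omega_\nu\beta(q_{\nu0}).$$

Finally, with $\hat z=\rho_h\tau(z/\rho_h)$ and $\phi$ ranging over the phases,

$$f_i=F_{\rm root}+\sum_{\ell,e}\frac{\|y_{\ell,e}\|^2}{2\rho_\ell}+\frac{c_2}{2\rho}\Big(\|z\|^2+\sum_\phi\omega_\phi\,\hat z^TA_{\phi,i}\hat z\Big).\tag{5}$$

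Informally, $F_\nu$ is the work left at node $\nu$. Aligning $z$ with a target exposes the key of that leaf, and completing both children of a node exposes the key of the node.

**Lemma 2 (Geometry):** With probability at least $0.99$, every $f_i$ has a $C$-Lipschitz Hessian, $f(0)-\inf f\le C\Lambda2^D\rho$, and every point with $\|\nabla f\|\le1$ has $q_{\rm root}\ge0.9$.

From now on $D$ is the largest integer with $C\Lambda2^D\rho\le T$, for a constant large enough that the rescaled instance satisfies Assumption 1.

### C. BOUNDS ON THE REVEALED INFORMATION

We simulate the algorithm through one *attempt* per leaf, from left to right. A node is *finished* if all its leaves precede the current one. The *truncated* functions are obtained from (5) by replacing with zero the scores of all unfinished nodes and the factors $\psi$ of all unfinished leaves.

Later leaves and phases then have weight zero. Hence the truncated $f_i$ depends only on finished keys, earlier targets, hints up to the current one, and the shares of client $i$ up to the current phase.

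An attempt appends the following items to a public *record*:

1. The pointers $v_1,\dots,v_K$ of the current leaf.
2. The replies in the next $t$ rounds of the algorithm, run with the truncated functions. Rounds after termination are empty.
3. The pointers $v_{K+1},\dots,v_{3K}$.
4. One bit per client, telling whether one of its queries in this attempt was a *hit*, meaning that $u^T\tau(z/\rho)\ge1/400$.

If there was a hit, the attempt is *rejected* and the algorithm is reset to its state before the attempt. In either case we move to the next leaf. Nothing is erased from the record.

**Lemma 3 (Simulation):** If the expected fraction of rejected attempts is at most $1/10$, then an algorithm as in Theorem 2 has $R>t\,2^{D-1}$.

The next two lemmas limit what the record can reveal. The first is the source of the dependence on $n$.

**Lemma 4 (Shares hide their average):** Let $Z_1,\dots,Z_N$ be independent standard Gaussian vectors with average $\bar Z$, where $N\ge2$, and let $\gamma_N=\mathcal N(0,(1-1/N)I)$. For every vector $a$ and all Borel sets $S_i$,

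$$\mathbb P\big(a+Z_i-\bar Z\in S_i\ \ \forall i\big)\le e^{N\|a\|^2/2}\prod_{i=1}^N\gamma_N(S_i)^{1-1/N}.$$

**Lemma 5 (A poorly known rotation transmits little):** Let $O$ be a random orthogonal matrix with law $\mathsf P_O$. Let $V$ be independent of $O$, with $s\le m$ i.i.d. columns distributed as $v\in\mathbb R^m$. Obtain $W$ by applying (4) to each column, with the matrix $O$ and independent noises. Then

$$I(V;W)\le\mathrm{KL}(\mathsf P_O\|\mathrm{Haar})+\frac{s^2}2\log\big(1+m^5\,\mathbb E\|v\|^2\big).$$

The information between one input column and its output is at most $1/s$ times this bound.

Now fix a phase. Condition on the randomness of the algorithm, on all keys, and on all data of earlier phases. For an attempt of this phase, let $\mathcal R_j$ be the record preceding $v_j$, and define

$$I_j=I(v_j;\mathcal R_j),\qquad\bar I=\frac1K\sum_{j=2K}^{3K}I_j,\qquad\mathcal E=\frac{3Km^2}{M^2}+5J(tB+1).$$

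**Lemma 6 (Information on the targets):**

1) If $J\le m$, the average of $\bar I$ over the attempts of the phase is at most $\mathcal E/(JK)+9J\Lambda$.
2) If $t\le K-1$, then for every attempt and every $s\in[m]$,
$$\bar I\le\frac{2(\mathcal E+6JKm\Lambda)}s+18Ks\Lambda.$$

**Lemma 7 (Hits are rare):** An attempt is rejected with probability at most $C\sqrt{(\bar I+\Lambda)/m}$.

*Proof of Theorem 2:* In both cases we choose parameters for which $\bar I=O(m/\Lambda)$ on average. By Lemma 7 and concavity, the expected fraction of rejections is then $O(\Lambda^{-1/2})\le1/10$. Lemma 3 gives

$$R\ge\frac{tT}{C\Lambda\rho}.\tag{6}$$

In both cases $J\rho\le d+\sqrt n$, so (2) ensures $D\ge h$. The conditions in (3) follow directly from (2) and the choices below.

*(Long messages)* Take

$$K=\left\lfloor\Lambda^{-1}\big(d^2/(B\sqrt n)\big)^{1/7}\right\rfloor,\qquad t=K-1,\qquad\rho=1,\qquad M=K\Lambda^2.$$

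Then $2\le K\le d^{1/7}/\Lambda$. Let $J$ be the smallest power of two that is at least $K^3\Lambda^2\sqrt n$, so that $J\le2d^2/(BK^4\Lambda^5)\le d$. Since $m\le B$,

$$\mathcal E+6JKm\Lambda=O\big(m^2/(K\Lambda^4)\big).$$

Part 2 of Lemma 6 with $s=\lfloor m/(K\Lambda^2)\rfloor\ge1$ gives $\bar I=O(m/\Lambda)$. The claim follows from (6).

*(Short messages)* Take $K=1$, $t=\lfloor d/(B\Lambda)\rfloor$ and $M=\Lambda^2$. Let $J$ be the largest power of two that is at most $m/\Lambda^2$, and let

$$\rho=\max\{1,(M\sqrt n/J)^{1/2}\}\le5\Lambda^2\max\{1,n^{1/4}d^{-1/2}\}.$$

Now $\mathcal E=O(Jm/\Lambda)$, so part 1 of Lemma 6 gives the required average. The claim again follows from (6).

Exact function values are treated in Appendix C. ∎

## V. CONCLUSION

We have shown that the per-client cost of the Newton rate is $\max\{d^2/\sqrt n,\ d^{3/2}/n^{1/4}\}$ per round, up to logarithms. Function values are enough to attain it. Exact derivatives, local training and arbitrary compression do not lower the communication required.

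For $n\ge d^2$ we have also found the optimal total cost. For $n<d^2$ and budgets between $d$ and $r^\star$, the exponent of the slowdown lies between $1/7$ and $1/3$, and its exact value is not settled here.

## APPENDIX A: PROOFS OF SECTIONS II AND III

### 1) PROOF OF LEMMA 1

We use the matrix Freedman inequality [17]. If a martingale of symmetric $d\times d$ matrices starts at zero, has increments of norm at most $R_0$, and has predictable quadratic variation of norm at most $v_0$, then its norm exceeds $x$ with probability at most

$$2d\exp\big(-x^2/(2v_0+2R_0x/3)\big).$$

By symmetric dilation this also covers vectors, with $d+1$ in place of $d$ and $v_0$ bounding the sum of conditional second moments. Both errors in (1) are sums of centered samples. After a union bound over $k$, they are at most $C(\sqrt{\lambda v_0}+\lambda R_0)$.

A summand of $\Theta_k$ has norm at most $d^2/S$. Its square is bounded by $(d^4/S^2)Y_{ab}^2(e_ae_a^T+e_be_b^T)/2$, where $Y$ is the local Hessian difference. The rows of $Y$ have norm at most one, so the expected square is at most $(d^2/S^2)I$. There are at most $2PS$ summands. Hence

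$$R_0\le\frac{2\varkappa}\lambda,\qquad v_0\le2\Big(1+\frac{d^2}r\Big)\frac{d^2}{nr}\le\frac{2\varkappa}\lambda+\frac{2\varkappa^2}{\lambda^2},$$

which proves the first bound.

The vector in brackets in $\vartheta_k$ has norm at most $2P$. Thus $R_0\le4dP/S$ and $v_0\le8pdP^2/S$. Expanding $P$ and $p$,

$$R_0\le\frac Cn\Big(\frac dr+\frac{d^3}{r^2}\Big),\qquad v_0\le\frac Cn\Big(\frac dr+\frac{d^2}{r^2}+\frac{d^5}{r^3}+\frac{d^6}{r^4}\Big).$$

Both are at most $Cr^\star/r$, because $d^2/(r\sqrt n)\le r^\star/r\le1$ and $d^3/(r^2\sqrt n)\le(r^\star/r)^2$. ∎

### 2) PROOF OF PROPOSITION 1

Let $N=\lceil C(1+\varkappa)^{1/3}\rceil$ and $\varsigma=N^2/4$. We run episodes of $N$ steps, each step lying in the ball $\mathbb B$ of radius $1/(2N)$.

Apply the Hessian estimator in (1) to the starting points of the episodes, with parameter $Nr$, spreading each update over $N$ rounds. By Lemma 1, if $C$ is large, the resulting matrix $H$ is within $\varsigma$ of $\nabla^2f$ on the unit ball around the starting point.

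Within an episode, number the iterates from $x_0$ and set $s_0=w_0=0$. Following [8], for $j\in[N]$ let $s_j$ minimize over $\mathbb B$

$$\nabla f(x_{j-1}+s_{j-1}/2)^Ts+\tfrac14(s-s_{j-1})^TH(s-s_{j-1})+\varsigma\|s-w_{j-1}\|^2.$$

Set $x_j=x_{j-1}+s_j$ and $g_j=\nabla f(x_{j-1}+s_j/2)$, and let $w_j$ be the projection of $w_{j-1}-g_j/(2\varsigma)$ on $\mathbb B$. A step needs two gradients, and hence two rounds.

By optimality, $s_j$ is the projection of $w_{j-1}-\tilde g_j/(2\varsigma)$, where

$$\tilde g_j=\nabla f(x_{j-1}+s_{j-1}/2)+\tfrac12H(s_j-s_{j-1}),\qquad\|g_j-\tilde g_j\|\le\tfrac\varsigma2\|s_j-s_{j-1}\|.$$

The two projection inequalities and Young's inequality give, for $u\in\mathbb B$,

$$g_j^T(s_j-u)\le\varsigma\big(\|u-w_{j-1}\|^2-\|u-w_j\|^2-\|s_j-w_{j-1}\|^2-\tfrac12\|s_j-w_j\|^2\big)+\frac{\|g_j-\tilde g_j\|^2}{2\varsigma}.$$

The last term is at most $\frac\varsigma4(\|s_j-w_{j-1}\|^2+\|s_{j-1}-w_{j-1}\|^2)$. Summing over $j$ gives $\sum_jg_j^T(s_j-u)\le\varsigma\|u\|^2\le1/16$.

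Let $\bar g$ be the average of the $g_j$. Choose $u$ on the boundary of $\mathbb B$, opposite to $\bar g$. The midpoint rule has error at most $\|s_j\|^3/24$, so

$$f(x_N)-f(x_0)\le-\tfrac12\|\bar g\|+\tfrac1{16}+\tfrac1{192}.$$

If $\|\bar g\|>1/2$, the episode decreases $f$ by more than $1/6$. Otherwise we return the average of the midpoints, whose gradient is within $1/8$ of $\bar g$. There are thus at most $6T+1$ episodes of $O(N)$ rounds each, after an initialization of $\lceil d^2/r\rceil$ rounds. ∎

## APPENDIX B: PROOFS OF SECTION IV

### 1) PROOF OF LEMMA 2

The construction contains $e^{O(\Lambda)}$ Gaussian vectors and matrices, and $m\ge\Lambda^2$. By standard concentration, with probability at least $0.99$ all $v_j,\xi_j$ have squared norm in $[1/2,4]$, and all $\|X_{ij}\|\le4M\sqrt n$. We work on this event, where $\|b\|,\|u\|\le1/2$ and $\|A_i\|\le CK^2M\sqrt n$.

*Linear system:* Rotate block $j$ by $(O_j\cdots O_2)^T$. Then $A$ becomes $10^4K^2$ times the Laplacian of a path with $3K$ vertices, acting on blocks, so its nonzero eigenvalues exceed $4000$. The projection $\Pi$ on its kernel averages the blocks. Each rotated pointer is within $O(K/m^2)$ of $v_1$. Therefore $u^T\Pi b=\|v_1\|^2/48+O(1/m)\ge1/100$, and

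$$u^T(I+A)^{-1}b\ge0.009.\tag{7}$$

*Gap and monotonicity:* By induction, $0\le F_\nu\le U_\ell$. Hence $f\ge0$ and $f(0)\le U_D\le C\Lambda2^D\rho$. Regard the scores as independent variables in $(-1,1)$. Each $F_\nu$ is nonincreasing in every score, again by induction, because the brackets are nonnegative and $F_{\nu1}\le U_{\ell-1}$.

*Smoothness:* The weights $\omega$ of distinct nodes on one level have disjoint supports. Indeed, if $\nu$ is their lowest common ancestor, one contains the factor $\alpha(q_{\nu0})$ and the other contains $\beta(q_{\nu0})$. So, near any point, at most two nodes per level have $\theta_\nu\ne0$.

For a node of level $\ell$, the functions $\theta_\nu$ and $\omega_\nu$ are products of cutoffs, with at most two from each level $\ell'\ge\ell$. By Leibniz's rule, their derivatives of order $j\le3$ are $O(\rho_\ell^{-j})$.

Unrolling the recursion gives $F_{\rm root}=\sum_\nu\theta_\nu\tilde F_\nu$, where $\tilde F_\nu$ is $F_\nu$ with $F_{\nu0},F_{\nu1}$ replaced by zero. The $j$-th derivative of $\tilde F_\nu$ is $O((\ell+1)\rho_\ell^{1-j})$. The third derivative of $F_{\rm root}$ is therefore $O(\sum_\ell(\ell+1)\rho_\ell^{-2})=O(1)$. That of the last term in (5) is $O(\|A_i\|/(\rho\rho_h))$, which is $O(1)$ by (3).

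*Stationary points:* Suppose that $\|\nabla f\|\le1$. Since $A\succeq0$, the form $\hat z^TA\hat z$ is nondecreasing along rays. The radial derivative of $f$ in $z$ is thus at least $c_2(\|z\|/\rho-1/2)-c_1\max\psi'$. This forces $\|z\|<\rho$, so $\tau(z/\rho)=z/\rho$ and $\hat z=z$.

Let $\nu$ be a node with $\theta_\nu=1$, level $\ell$ and side $e$, and put $a=-\rho_\ell^{-1}\partial f/\partial q_\nu$. We first show that

$$a\ge500\ \Longrightarrow\ q_\nu\ge0.9.\tag{8}$$

Any other node using the same register has a parent of weight zero, and contributes nothing to the gradient. Write $\sigma=\sigma(y_{\ell,e}/\rho_\ell)$ and $s=(1-\|\sigma\|^2)^{-1/2}$. The gradient in this register is $s\sigma-a(w_\nu-q_\nu\sigma)/s$. Its inner products with $\sigma$ and $w_\nu$ give

$$s-1/s-aq_\nu/s^3\le1,\qquad a(1-q_\nu^2)\le2s^2.$$

The first inequality implies $s^2\le\max\{16,\sqrt{2a}\}$, and the second then gives $q_\nu^2\ge0.81$. If $q_\nu$ were negative, the first would give $s\le2$ and so $q_\nu^2\le3/4$. This proves (8).

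We now show, by induction on the level, that $\theta_\nu=1$ implies $q_\nu\ge0.9$. The last term of (5) depends on $q_\nu$ only when $\ell\ge h$, and it changes $a$ by at most $CK^2/J\le500$. By monotonicity and (8), it suffices to find one term of $F_\nu$ with slope at most $-c_1\rho_\ell$ in $q_\nu$.

If $q_\nu\in[0.3,0.9]$, the term with $\zeta$ has this slope. If $q_\nu<0.3$, then $\omega_\nu=1$, and there are two cases.

- If $\nu$ is internal, the induction hypothesis gives $\beta(q_{\nu0})=1$ and then $\beta(q_{\nu1})=1$.
- If $\nu$ is a leaf, then its phase has weight one, and $\nabla_zf=c_2((I+A)z/\rho-b)-a'u$ for some $a'\ge0$. By (7), $u^Tz/\rho\ge0.009-1/(2c_2)>1/200$, so $\psi=1$.

In both cases the term containing $1+q_\nu$ has the required slope. Applying the claim to the root concludes the proof. ∎

### 2) PROOF OF LEMMA 3

While a node is unfinished, the simulation is independent of its key. At any point produced during that time, its score is at least $0.2$ with probability at most $e^{-d'/50}$. There are $e^{O(\Lambda)}$ nodes and queries, and $d'\ge\Lambda^2$. So, with probability at least $0.99$, all unfinished scores are below $0.2$ at every simulated query and at the simulated output, if there is one.

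On this event, the true and truncated functions coincide near every query that is not a hit. Indeed, $\alpha,\beta,\zeta$ are constant below $0.2$. The factor $1+q_\nu$ of an unfinished internal node is multiplied by $\beta(q_{\nu1})=0$. That of the current leaf is multiplied by $\psi=0$, and later leaves have weight zero. Therefore the accepted attempts, concatenated, reproduce the true execution.

By Markov's inequality, at least half of the attempts are accepted with probability at least $4/5$. If $R\le t2^{D-1}$, they contain the whole execution. The root is never finished, so the output has $q_{\rm root}<0.2$ with probability at least $0.79$. By Lemma 2, however, a correct algorithm outputs a point with $q_{\rm root}\ge0.9$ with probability at least $0.66$. This is a contradiction. ∎

### 3) PROOF OF LEMMA 4

We use the Gaussian Brascamp–Lieb inequality in the following form [18, Thm. 1]. If $(Y_1,\dots,Y_N)$ is a centered Gaussian vector whose covariance is at most $q\,\mathrm{diag}(\mathrm{Cov}\,Y_i)$, then

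$$\mathbb E\prod_i\varphi_i(Y_i)\le\prod_i\big(\mathbb E\,\varphi_i(Y_i)^q\big)^{1/q}$$

for all nonnegative measurable $\varphi_i$.

Take $Y_i=Z_i-\bar Z$ and $q=N/(N-1)$. The joint covariance is a projection and $\mathrm{Cov}\,Y_i=I/q$, so the hypothesis holds. Let $\varphi_i(y)=\mathbf 1_{S_i}(y+a)e^{-a^Ty}$. Since $\sum_iY_i=0$, the left side is the probability in the statement. Completing the square gives $\mathbb E\,\varphi_i(Y_i)^q=e^{q\|a\|^2/2}\gamma_N(S_i)$. ∎

### 4) PROOF OF LEMMA 5

By rotational invariance, $W=OV'$ with $V'=\sqrt{1-\eta}\,V+\sqrt\eta\,\Xi$, where $\Xi$ has independent columns of law $\gamma$ and is independent of $(O,V)$. Let $\Gamma=W^TW=V'^TV'$, so that

$$I(V;W)=I(V;\Gamma)+I(V;W\mid\Gamma).$$

If $O$ were Haar distributed, the law of $OV'$ given $(V,V')$ would depend only on $\Gamma$. Using this law as a reference, data processing gives $I(V;W\mid\Gamma)\le\mathrm{KL}(\mathsf P_O\|\mathrm{Haar})$.

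Write $V=FY$, where $F$ has $s$ orthonormal columns and $Y$ is $s\times s$. Then $\Gamma$ is the Gram matrix of $\sqrt{1-\eta}\,Y+\sqrt\eta\,F^T\Xi$ plus an independent matrix. Moreover $F^T\Xi$ is independent of $V$. The capacity formula for $s^2$ Gaussian channels, with total power at most $s\,\mathbb E\|v\|^2$ and noise variance $\eta/m$, bounds $I(V;\Gamma)$ as stated.

The last assertion follows from the superadditivity of mutual information for independent inputs. ∎

### 5) PROOF OF LEMMA 6

Let $O$, $V$ and $\pi$ denote all the links, pointers and written bits of the phase. Its record is $\mathcal R=(V,\pi)$, and $\pi$ has at most $nJ(tB+1)$ bits.

*Reference law:* We construct a law $\tilde{\mathsf P}$ of the record, under which each pointer has law $\gamma$ independently of the preceding record, such that

$$\mathbb E\,\mathrm{KL}\big(\mathsf P_{\pi\mid O,V}\,\|\,\tilde{\mathsf P}_{\pi\mid V}\big)\le\mathcal E.\tag{9}$$

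For $n\le3$ it suffices to write uniformly random bits. For $n\ge4$, run the attempts with independent pointers and independent centered Gaussian shares. The entries of these shares have variance $(1-1/n_G)M^2n_G/m$.

Given $V$, the shares that produce a given $\pi$ form a product set over the clients. Given $O$, the shares are independent of $V$ and independent across groups. Thus $\mathsf P(\pi\mid O,V)=p_0p_1$ and $\tilde{\mathsf P}(\pi\mid V)=\tilde p_0\tilde p_1$, with one factor per group.

If group $G$ owns $k_G$ links, Lemma 4 applied to the normalized shares gives $p_G\le\exp(k_Gm^2/(2M^2))\,\tilde p_G^{\,1-1/n_G}$. Rearranging,

$$\log\frac{p_G}{\tilde p_G}\le\frac{k_Gm^2}{M^2}+\frac1{n_G-1}\log\frac1{p_G}.$$

Sum over the groups and use $n_G-1\ge n/5$. The expectation of $\log(1/(p_0p_1))$ is a conditional entropy of $\pi$, and is at most $nJ(tB+1)$. This proves (9).

*Part 1:* Let $V_j$ be the $m\times J$ matrix of the $j$-th pointers of the phase. These matrices form a Markov chain, and each has independent columns of law $\gamma$. By Lemma 5 for Haar links,

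$$\mathrm{KL}(\mathsf P_V\|\tilde{\mathsf P}_V)=\sum_jI(V_{j-1};V_j)\le9KJ^2\Lambda.$$

Together with (9) and convexity, this gives $\mathrm{KL}(\mathsf P_{\mathcal R}\|\tilde{\mathsf P})\le\mathcal E+9KJ^2\Lambda$. Now apply the chain rule in the order of the record. Each pointer contributes its own $I_j$, and all other terms are nonnegative. Dividing by $JK$ proves the claim.

*Part 2:* Comparing each step of (4) with $\gamma$ gives $I(O;V)\le3JK\frac m2\log\frac1\eta\le6JKm\Lambda$. By (9) and the independence of the links,

$$\sum_jI(O_j;\mathcal R)\le I(O;\mathcal R)\le\mathcal E+6JKm\Lambda.\tag{10}$$

As in pointer chasing [19], we expose one pointer per round. Let $\mathcal F_j$ consist of the record before the attempt, the pointers $v_1,\dots,v_j$, and the replies of the first $\min\{t,(j-K)_+\}$ rounds of the attempt.

Each item is either fresh noise or is generated by one group from its shares, earlier items and fresh noise. Hence the shares of the two groups are independent given $\mathcal F_j$.

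Put $a_j=I(v_j;\mathcal F_{j-1})$. Then $a_1=0$, and $a_j=I_j$ for $j\ge2K$, because $t\le K-1$.

Fix $j\ge2$ and let $G$ own link $j$. Let $E$ consist of $\mathcal F_{j-2}$ and those replies of $G$ that are added in $\mathcal F_{j-1}$. The other new items, including $v_{j-1}$, come from the other group or from fresh noise. Conditional independence has three consequences:

- The law of $v_{j-1}$ given $E$ equals its law given $\mathcal F_{j-2}$.
- Given $E$, the link $O_j$ is independent of $v_{j-1}$.
- Given $(E,v_{j-1})$, the new replies of the other group are independent of $v_j$.

By the third, $a_j=I(v_j;E)+I(v_j;v_{j-1}\mid E)$.

Given $E$, step (4) is a Markov kernel that preserves $\gamma$. Data processing therefore gives $I(v_j;E)\le I(v_{j-1};E)=a_{j-1}$. For the other term, apply Lemma 5 conditionally on $E$, and then Jensen's inequality with $\mathbb E\|v_{j-1}\|^2=1$. We obtain

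$$a_j\le a_{j-1}+I(O_j;\mathcal R)/s+3s\Lambda.$$

Summing over $j$ and using (10) gives $I_j\le(\mathcal E+6JKm\Lambda)/s+9Ks\Lambda$ for $j\ge2K$. The sum defining $\bar I$ has at most $2K$ terms. ∎

### 6) PROOF OF LEMMA 7

Fix a group, let $X$ be its shares, and let $Y=(\mathcal R_{K+1},X)$. The queries of this group during the attempt are functions of $Y$. As in the previous proof, the two groups are independent given any prefix of the record.

Let $j>2K$. If link $j$ belongs to the other group, then $v_j$ is independent of $X$ given $\mathcal R_j$, so $I(v_j;Y)\le I_j$. Otherwise $O_j$ is a function of $X$, and link $j-1$ belongs to the other group. Since (4) preserves $\gamma$, we get $I(v_j;Y)\le I(v_{j-1};Y)\le I_{j-1}$.

Let $N$ be the index of the first hit of the group, with $N=0$ if there is none. Its entropy is at most $\log(nQ+1)\le\Lambda$. A law with mean $\bar v$ has relative entropy at least $m\|\bar v\|^2/2$ with respect to $\gamma$. Hence

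$$\mathbb E\big\|\mathbb E[u\mid Y,N]\big\|^2\le\frac1{16K}\sum_{j>2K}\frac2m\,(I_j+I_{j-1}+\Lambda)\le\frac{\bar I+\Lambda}{4m}.$$

Let $x$ be the value of $\tau(z/\rho)$ at that hit, with $x=0$ if $N=0$. It is a function of $(Y,N)$ and has norm at most $2$. Therefore

$$\frac{\mathbb P(N\ne0)}{400}\le\mathbb E[u^Tx]\le\sqrt{\frac{\bar I+\Lambda}m}.$$

Adding the bounds for the two groups concludes the proof. ∎

## APPENDIX C: EXACT FUNCTION VALUES

We complete the proof of Theorem 2 for value budget $r$. Since randomness is shared, we may assume that clients reply with all the values they observe.

In the definition of $A_i$, replace $X_{ij}$ by $X_{ij}+d^{-5}Z'_{ij}$, where the $Z'_{ij}$ are independent standard Gaussian matrices. With overwhelming probability, every $A$ changes by at most $10^{-4}$ in norm. The radial estimate and the bound on $u^Tz/\rho$ in the proof of Lemma 2 have enough slack for this change, and $f$ remains nonnegative. Lemmas 2 and 3 thus still hold, and only the probability of rejection has to be bounded.

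Fix a phase and condition as in Section IV-C. Let $X_i$ and $Z_i'$ collect the matrices of client $i$. A truncated function value is an affine function of $X_i+d^{-5}Z'_i$, whose coefficients are determined by earlier values and revealed pointers.

Orthonormalize the successive linear functionals of each client, discarding dependent ones. Given the shares, the pointers and the past, each new value is then equivalent to a reading

$$\langle e,X_i\rangle+d^{-5}\xi,\qquad\|e\|=1,\quad\xi\sim\mathcal N(0,1).$$

Such a reading can be generated exactly from an integer message by subtractive dithering [20]. Draw publicly $U$ uniform on $[-1/2,1/2]$ and $W=2d^{-5}\chi_3$, where $\chi_3$ is the norm of a standard Gaussian vector in $\mathbb R^3$. The client sends the integer $N$ nearest to $\langle e,X_i\rangle/W+U$, and the reading is $W(N-U)$.

Given $W$, the error is uniform on $[-W/2,W/2]$, whatever the input. After averaging over $W$ it is $\mathcal N(0,d^{-10})$, because one coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$.

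There are $e^{O(\Lambda)}$ readings. Except with probability $0.01$, all shares have norm $e^{O(\Lambda)}$ and all widths are at least $e^{-O(\Lambda)}$, so every integer fits in $C\Lambda$ bits.

Hits depend only on the readings and the pointers. Their law is therefore within total variation $0.01$ of that in a simulation with bit budget $B=C\Lambda r$, to which Lemmas 6 and 7 apply. The expected fraction of rejections is $O(\Lambda^{-1/2})+0.01\le1/10$, and Lemma 3 concludes the proof. ∎
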